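# Optimal Subset Selection for Estimating a Principal Component with the Nyström Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström covariance estimator is built from $k$ columns of a $p\times p$ sample covariance matrix, and these columns are usually drawn at random. We ask how much better the population principal component can be estimated when columns are chosen in light of those already computed. We work in the Gaussian spiked model, with $k$, $p$ and the sample size proportional. There is an explicit threshold above which a random subset permits recovery, and below which no sequential selection rule does. Above the threshold, however, selection strictly improves accuracy. For every fixed schedule of selection rounds, we determine the exact best asymptotic accuracy over all rules and all estimators. It is attained by adding a diagonal load to the unobserved block of the Nyström estimator and selecting the largest entries of the leading eigenvector.

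## I. Introduction

Principal components must often be estimated in settings where the full sample covariance is too costly to form or store. The Nyström covariance estimator of Arcolano and Wolfe [1], based on the matrix approximation of [2], needs only the columns indexed by a subset $I$. The error analysis in [1] treats $I$ as given, and the experiments draw it uniformly at random. Yet the first columns computed say something about which columns are worth computing next.

This raises two questions. The first is whether a well-chosen subset can reveal a component too weak to be seen from a random subset of the same size. We show that it cannot (Theorem 2). This holds even for rules that know the diagonal and choose one column at a time, such as greedy and randomly pivoted Cholesky.

The second question is how much accuracy can be gained once the component is visible. We bound the accuracy of every rule in terms of a single number, the energy of the component on $I$ (Theorem 1). When the columns are computed in a fixed number of rounds, we find the rule that maximizes this energy and an estimator that meets the bound (Theorem 3). Two rounds already beat uniform sampling throughout the recoverable regime.

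We first formulate the problem and review earlier work. We then introduce the loaded Nyström estimator, prove the limits that apply to all rules, and construct the optimal rule. We close with a numerical example.

## II. The Subset Selection Problem

Let $X$ be a $p\times n$ matrix whose columns, given $v$, are independent samples from the spiked model [3]
$$\mathcal N_p(0,\Sigma),\qquad \Sigma=\mathrm{Id}+\theta vv^T .$$
Here $\theta>0$ is fixed and known, and $v$ is uniform on the unit sphere. Let $S=XX^T/n$. For a $k$-subset $I$ with complement $J$, the Nyström covariance estimator is
$$\widehat\Sigma(I)=S_{:I}\,S_{II}^{-1}\,S_{I:}.$$
The residual $\bar S=S-\widehat\Sigma(I)$ is a Schur complement supported on $J\times J$.

We assume $p/n\to\gamma\in(0,\infty)$ and $k/p\to\kappa$, where $0<\kappa<\min(1,1/\gamma)$. We write
$$\alpha=\kappa\gamma,\qquad \beta=(1-\kappa)\gamma,\qquad h=\frac{\theta}{1+\theta},\qquad z=1+\theta+\frac\gamma h .$$
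The coordinate projection onto a set $T$ is $\Pi_T$, and $v_T=\Pi_Tv$. Scalars stand for multiples of the identity, and unlabeled matrix norms are operator norms. Random limits are in probability, and "w.h.p." means with probability tending to one.

### A. Selection Rules

A *selection rule* starts with the diagonal of $S$ and an independent random seed. It then requests $k$ distinct columns of $S$ one at a time, each choice depending on everything seen so far. Let $\mathcal F$ be the information available at the end.

An *estimator* is any $\mathcal F$-measurable unit vector $\hat v$, and its *accuracy* is $\langle\hat v,v\rangle^2$. The *captured energy* is $\omega=\|v_I\|^2$.

### B. Earlier Approaches

Selection rules for the Nyström method are usually judged by how well they approximate the given matrix [4]–[6]. Homrighausen and McDonald [7] compare the Nyström subspace with the sample principal subspace, conditional on the subset. Choosing coordinates from a pilot eigenvector estimate is a familiar idea, used in leverage score sampling and recently in [8] to direct new measurements. These works do not determine the best attainable accuracy for the population component.

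Exact asymptotics are known when the observations are fixed in advance. The leading eigenvector of $S$ has positive limiting accuracy exactly when $\theta>\sqrt\gamma$ [9], [10]. The closest earlier work is that of Romanov [11], who found the threshold and accuracy of the randomized SVD with a data-independent sketch. With a coordinate sketch, that algorithm returns the eigenvectors of $\widehat\Sigma(I)$. For block-structured and two-view models, information-theoretic limits and optimally corrected spectral methods appear in [12]–[15]. The one-round case of Theorem 3 is a counterpart of those results, and our load is related to their corrections and to the spectral shift of [16]. Our contribution concerns subsets that depend on the data.

Adaptive lower bounds are known for unrestricted matrix–vector queries [17], [18], and [18] uses the Wishart law of an unobserved Schur complement, as we do. In that model, logarithmically many power iterations succeed for every fixed $\theta>\sqrt\gamma$. Those bounds therefore cannot give the threshold for a linear number of columns.

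### C. Standard Facts

Fix $I$ and $v$. Conditioning on the rows of $X$ in $I$, as in [1], shows that $n\bar S$ is Wishart $\mathcal W(n-k,\bar\Sigma)$ and independent of $S_{:I}$. It also shows that
$$S_{JI}S_{II}^{-1/2}=\Sigma_{JI}\Sigma_{II}^{-1}S_{II}^{1/2}+n^{-1/2}\bar\Sigma^{1/2}W,\tag{1}$$
where $W$ is a standard Gaussian matrix independent of those rows. The population Schur complement on $J$ satisfies
$$\bar\Sigma=1+\frac{\theta}{1+\theta\omega}v_Jv_J^T,\qquad \bar\Sigma^{-1}=1-hv_Jv_J^T.\tag{2}$$

W.h.p. we have $\|S\|\le C$, $p\|v\|_\infty^2\le C\log p$ and $p\sum_iv_i^4\le4$. The last bound and Cauchy–Schwarz give
$$\max_{|T|\le\delta p}\|v_T\|^2\le2\sqrt\delta.\tag{3}$$
We use Gaussian concentration, Bernstein's inequality and nets of the sphere in their usual forms [19].

## III. The Loaded Nyström Estimator

For a fixed subset, the bias of $\widehat\Sigma(I)$ is $(1-k/n)\bar\Sigma$ [1]. By (2), it acts on $v_J$ as a scalar. This suggests the following correction.

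**Definition 1 (Loaded Nyström estimator).** For $\tau\ge0$, let
$$M_\tau=\widehat\Sigma(I)+\tau\Pi_J .$$
The load *matched* to the energy $\omega$ is
$$\tau(\kappa,\omega)=\frac{(1-\alpha)(1+\theta)}{1+\theta\omega}.$$

Given the Nyström factor, multiplying a vector by $M_\tau$ costs $O(pk)$, as it does without the load.

### A. The Bulk Spectrum

For $\lambda>\tau$, define
$$\phi(s)=\frac\alpha s+\frac1{\lambda-s}+\frac\beta{\lambda-\tau-s},\qquad 0<s<\lambda-\tau .$$
This function is strictly convex and diverges at both endpoints. Its minimum decreases from $\infty$ to $0$ as $\lambda$ increases. Let $e(\tau)$ be the value of $\lambda$ at which the minimum is one.

For $\lambda\ge e(\tau)$, let $s$ be the smallest root of $\phi(s)=1$, and set
$$g_I=\frac1\lambda\Big(1+\frac{s}{\alpha(\lambda-s)}\Big),\qquad g_J=\frac1{\lambda-\tau-s},\qquad g=\kappa g_I+(1-\kappa)g_J.\tag{4}$$
These are continuous functions of $(\lambda,\tau)$. They are strictly increasing in $\tau$, as is $e(\tau)$.

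**Lemma 1 (Bulk spectrum for arbitrary subsets).** *Let $I$ be any $k$-subset, possibly depending on all the data.*

*(a) The fraction of eigenvalues of $M_\tau$ above $\lambda$ tends to zero if $\lambda>e(\tau)$. It is bounded away from zero w.h.p. if $\lambda<e(\tau)$.*

*(b) Let $\lambda>e(\tau)$, and let $f$ be bounded with $f(y)=1/(\lambda-y)$ on $[0,e(\tau)+c]$ for some $c>0$. Then*
$$\frac1p\sum_{i\in I}|f(M_\tau)_{ii}-g_I|+\frac1p\sum_{i\in J}|f(M_\tau)_{ii}-g_J|\to0 .$$

*Both statements are uniform over compact sets of $\tau$ on which their hypotheses hold.*

*Proof.* First let $\theta=0$ and fix $I$. With $Y=X_{I:}$, equation (1) gives
$$\widehat\Sigma=FF^T,\qquad F=\frac1{\sqrt n}\begin{bmatrix}(YY^T)^{1/2}\\ W\end{bmatrix}.$$
For $\lambda>\tau$, put $D=\lambda-\tau\Pi_J$. The number of eigenvalues of $M_\tau$ above $\lambda$ equals the number of eigenvalues above one of
$$K=F^TD^{-1}F=\sum_l d_lw_lw_l^T .$$
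The vectors $w_l$ are independent $\mathcal N_k(0,1/n)$. There are $n$ weights $d_l=1/\lambda$ and $p-k$ weights $d_l=1/(\lambda-\tau)$.

We use the following facts about such a weighted sample covariance [20]–[22]. Its spectral distribution converges to a law whose support has right endpoint $\min\phi$, and $\|K\|\to\min\phi$. If $\min\phi<1$, then $n^{-1}\operatorname{tr}(1-K)^{-1}\to s$.

In that case, the Sherman–Morrison formula and concentration of quadratic forms give $w_l^T(1-K)^{-1}w_l\to s/(1-d_ls)$, uniformly in $l$. Substituting in
$$(\lambda-M_\tau)^{-1}=D^{-1}+D^{-1}F(1-K)^{-1}F^TD^{-1}$$
shows that the diagonal of the resolvent has limiting averages $g_I$ on $I$ and $g_J$ on $J$.

Next let $f$ be Lipschitz with compact support, and write $M_\tau=\tilde F\tilde F^T$ with $\tilde F=[F,\sqrt\tau\,\Pi_J]$. The maps $Y\mapsto(YY^T)^{1/2}$ and $\tilde F\mapsto f(\tilde F\tilde F^T)$ are Lipschitz in Frobenius norm, with constants independent of dimension. Indeed, each is a block of a Lipschitz function of a symmetric dilation.

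Hence $p^{-1}\operatorname{tr}\Pi_Tf(M_\tau)$ is an $O(1/p)$-Lipschitz function of $(Y,W)$. It deviates from its mean by $\epsilon$ with probability at most $2e^{-c\epsilon^2p^2}$, so we may take a union bound over the at most $4^p$ pairs $(I,T)$. By symmetry, $\mathbb Ef(M_\tau)_{ii}$ is constant on $I$ and on $J$. Choosing $T$ according to the signs of the deviations gives (b) for such $f$. Approximating indicators gives (a), and (a) extends (b) to bounded $f$.

For $\theta>0$, write $\Sigma=AA^T$, where $A$ is block lower triangular, preserves the plane $E=\operatorname{span}(v_I,v_J)$, and is the identity on $E^\perp$. The rows indexed by $I$ of $X$ and of the white matrix $A^{-1}X$ span the same space. Therefore
$$\widehat\Sigma=A\widehat\Sigma_0A^T,\tag{5}$$
where $\widehat\Sigma_0$ has the law just studied. The difference $\widehat\Sigma-\widehat\Sigma_0$ has rank at most four and norm $O(\|S\|)$. It changes the normalized traces by $o_P(1)$, uniformly in $(I,T)$. Finally, these traces are Lipschitz in $\tau$, which gives the stated uniformity. ∎

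### B. The Accuracy Function

Our results are expressed through three functions:
$$m(\kappa,\omega)=1-\frac\gamma h\,g\big(z,\tau(\kappa,\omega)\big),\qquad q(\kappa,\omega)=1-\frac\gamma h\,g_J\big(z,\tau(\kappa,\omega)\big),$$
$$\rho(\kappa)=\frac{\kappa\theta^2}{\gamma}\left[1+\frac{(1-\kappa)(\theta+\gamma)^2}{\gamma(1+\kappa\theta)^2}\right].$$
The first will be the optimal accuracy, and $1-q$ will be the unexplained variance of an unselected coordinate $\sqrt p\,v_i$.

**Lemma 2 (Properties of the accuracy function).**

*(a) We have $e(\tau(\kappa,\kappa))\le z$, strictly unless $\rho(\kappa)=1$. Thus $m$ and $q$ are defined for $\omega\ge\kappa$, and they are strictly increasing in $\omega$.*

*(b) Both $m(\kappa,\kappa)$ and $q(\kappa,\kappa)$ vanish if $\rho(\kappa)\le1$, and both are positive otherwise.*

*(c) If $\rho(\kappa)\le1$, then $\rho(\kappa')<1$ for all $\kappa'<\kappa$.*

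*Proof.* Take $\lambda=z$ and $\tau=\tau(\kappa,\kappa)$, and put
$$a=\kappa\theta,\qquad b=\frac{a(a+\alpha)}{\alpha(1+a)},\qquad s_0=1+\theta-\tau=\frac{(1+\theta)(a+\alpha)}{1+a}.$$
Substitution gives
$$s_0=\alpha+a+\beta b,\qquad z-s_0=\frac{s_0}{a},\qquad z-\tau-s_0=\frac{s_0}{b}=\frac\gamma h .$$
Consequently $\phi(s_0)=1$ and
$$s_0^2\phi'(s_0)=a^2+\beta b^2-\alpha=\alpha(\rho-1).$$
This proves (a), and shows that $s_0$ is the smallest root exactly when $\rho\le1$. The expressions for $g_I$ and $g_J$ in (4) increase with $s$, and both equal $h/\gamma$ at $s_0$. This proves (b).

For (c), rewrite
$$\rho(\kappa)=\frac{\theta^2}\gamma\left[1-\frac{(1-\kappa)(1-\kappa\gamma)}{(1+\kappa\theta)^2}\Big(1-\frac{\kappa\theta^2}\gamma\Big)\right].$$
If $\rho(\kappa)\le1$, then $\kappa\theta^2<\gamma$. The subtracted product is then positive and strictly decreasing on $[0,\kappa]$. ∎

### C. The Unobserved Block

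Since a rule sees the diagonal of $S$, its residual is not conditionally Wishart. The next lemma shows that it inherits the concentration properties of a Wishart matrix. Lemmas 3 and 4 also allow $k=\kappa=0$.

**Lemma 3 (Concentration of the residual).** *Consider any selection rule, and let $\mathcal G=\sigma(\mathcal F,v)$. Given $\mathcal G$, draw $n\tilde S\sim\mathcal W(n-k,\bar\Sigma)$. Let $\mathcal K$ be a $\mathcal G$-measurable set of matrices such that $\mathbb P(\tilde S\notin\mathcal K\mid\mathcal G)\le e^{-cn}$ w.h.p., for a fixed $c>0$. Then the operator-norm distance from $\bar S$ to $\mathcal K$ tends to zero.*

*Proof.* We first show that
$$\max_{j\in J}|\bar S_{jj}-(1-\alpha)|\to0.\tag{6}$$
Write $X=\sqrt\theta\,v\xi^T+Z$, with $\xi$ and $Z$ standard Gaussian. Fix $j$, and condition on $v$, $\xi$, the seed and all rows but $X_{j:}$. On the likely event $\theta\|v\|_\infty^2\|\xi\|^2\le C\log p$, the likelihood ratio of this row against a standard normal vector has second moment at most $p^C$.

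While $j$ is unselected, the rule sees the row only through its norm and its coordinates along the Gram–Schmidt vectors of the selected rows. Each such vector is determined before the corresponding coordinate is seen. If $j$ is selected, continue the orthonormal sequence in any way with this property.

For a standard normal row, rotation invariance shows that the squared norm remaining after $k$ coordinates is $\chi^2_{n-k}$. When $j\in J$, this quantity is $n\bar S_{jj}$. By Cauchy–Schwarz, a fixed deviation at $j$ has probability at most $p^Ce^{-c'n}$. A union bound proves (6).

The event that the rule makes a particular sequence of choices depends only on the seed, $S_{:I}$ and $\operatorname{diag}\bar S$. Hence, given $\mathcal G$, the law of $\bar S$ is that of $\tilde S$ conditioned on having diagonal $D=\operatorname{diag}\bar S$.

Let $P_D$ be the law of the correlation matrix $\Omega=D^{-1/2}\tilde SD^{-1/2}$ given this diagonal. For white data it does not depend on $D$. By (2), its density relative to the white law is proportional to
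$$\exp\big(\tfrac{nh}2\,v_J^TD^{1/2}\Omega D^{1/2}v_J\big).$$
By Markov's inequality there is, w.h.p., a diagonal $D'$ with $\|D'-(1-\alpha)\|=o(1)$ such that
$$P_{D'}(\|\Omega\|\le C)\ge\tfrac12,\qquad P_{D'}\big(D'^{1/2}\Omega D'^{1/2}\notin\mathcal K\big)\le4e^{-cn}.$$
On $\{\|\Omega\|\le C\}$, the exponents for $D$ and $D'$ differ by $o(n)$, by (6). Comparing normalizing constants then gives $P_D\le2e^{o(n)}P_{D'}$ on that set.

The actual correlation matrix lies in that set w.h.p., because $\bar S\preceq S$. Thus $D'^{1/2}\Omega D'^{1/2}$ belongs to $\mathcal K$ w.h.p., and it is within $o(1)$ of $\bar S$. ∎

### D. An Approximate Eigenvalue Equation

Our main tool says that $v$ behaves like an eigenvector of the matched estimator with eigenvalue $z$, up to a divergence term. The proof uses a spherical form of the second-order Stein identity [23].

**Lemma 4 (Approximate eigenvalue equation).** *Consider any selection rule, and put $H=z-M_{\tau(\kappa,\omega)}$, with $\omega$ the actual captured energy. Let $f:\mathbb R^p\to\mathbb R^p$ be an $\mathcal F$-measurable smooth map. Suppose that $\|f\|$ and the norm of its Jacobian $\partial f$ are bounded by a constant on the unit sphere. Then*
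$$f(v)^THv=\frac1{nh}\operatorname{tr}\partial f(v)+o_P(1).$$

*Proof.* Given $X$ and the seed, $v$ has a law $\pi$ on the sphere with density proportional to $e^U$, where $U=\frac{nh}2v^TSv$. Let $\bar f=f-(v^Tf)v$ be the tangential part of $f$. Two integrations by parts on the sphere give the weighted Bochner identity
$$\int\big(\operatorname{div}\bar f+\langle\nabla U,\bar f\rangle\big)^2d\pi=\int\Big[\operatorname{tr}\big((\nabla\bar f)^2\big)+(p-2)\|\bar f\|^2-\nabla^2U(\bar f,\bar f)\Big]d\pi .$$
The right side is at most $Cn(1+\|S\|)$. Moreover,
$$\operatorname{div}\bar f=\operatorname{tr}\partial f-p\,v^Tf+O(1),\qquad \langle\nabla U,\bar f\rangle=nh\,f^T(S-v^TSv)v .$$
Since $v^TSv+p/(nh)\to z$, division by $nh$ yields
$$f^T(z-S)v=\frac1{nh}\operatorname{tr}\partial f+o_P(1).$$

It remains to show that $f^T(\bar S-\tau(\kappa,\omega)\Pi_J)v\to0$. The vector $f(v)$ is bounded and $\mathcal G$-measurable. With $\tilde S$ in place of $\bar S$, this form has conditional mean $o(1)$ by (2), and fixed deviations are exponentially unlikely. Lemma 3 completes the proof. ∎

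We will use maps $f$ that involve smooth, compactly supported functions of $H$. Such matrices have bounded derivatives in $\omega$, by their Fourier representation. Dependence on $v$ through $\omega$ therefore adds a bounded rank-one term to $\partial f$, which can be ignored in the trace.

## IV. Limits of Subset Selection

### A. Accuracy and Captured Energy

Let $N_t$ denote the centered normal law with variance $t$. For a vector $w$ and an index set $T$, define the symmetrized empirical measure
$$\mu[w,T]=\frac1{2p}\sum_{i\in T}\big(\delta_{\sqrt p\,w_i}+\delta_{-\sqrt p\,w_i}\big).$$

**Theorem 1 (Captured energy limits accuracy).** *Suppose a selection rule satisfies $\omega\le\omega_*+o_P(1)$ for a constant $\omega_*\in[\kappa,1]$.*

*(a) Every estimator has accuracy at most $m(\kappa,\omega_*)+o_P(1)$.*

*(b) Let $T\subseteq J$ be $\mathcal F$-measurable. Every subsequential limit in law of $\mu[v,T]$ is almost surely of the form $\nu*N_{1-q(\kappa,\omega_*)}$, with $\nu$ a nonnegative measure. For $k=0$, this holds with $q=0$.*

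*Proof.* Write $\tau=\tau(\kappa,\omega)$. Apply Lemma 4 to $f=\chi(H)v$, where $\chi\ge0$ is smooth and compactly supported in $(-\infty,0)$. The left side is nonpositive, so $\operatorname{tr}\chi(H)=o_P(p)$. Since $M_\tau$ increases with $\tau$, Lemma 1(a) gives $e(\tau)\le z+o_P(1)$.

Fix $\epsilon>0$. Let $r$ be smooth and compactly supported, with $r(y)=1/(y+\epsilon)$ on $[-\epsilon/2,z]$. Set
$$\psi(y)=1-yr(y),\qquad B=r(H),\qquad x=\psi(H)v,$$
so that $v-x=BHv$. On $(-\epsilon/2,z]$ we have
$$r\psi=\frac{\epsilon}{(y+\epsilon)^2}\le\frac2{y+\epsilon/2}-\frac2{y+\epsilon}.$$
Lemma 1 and the uniform continuity of $g$ on compact sets therefore give
$$p^{-1}\operatorname{tr}|r\psi|(H)\le\eta_\epsilon+o_P(1),\tag{7}$$
with constants $\eta_\epsilon$ that tend to zero with $\epsilon$.

Lemma 4 with $f=B\hat v$ gives $\langle\hat v,v-x\rangle\to0$. With $f=B(1+\psi(H))v$, it gives
$$\|x\|^2=1-\frac\gamma h\,g(z+\epsilon,\tau)+O(\eta_\epsilon)+o_P(1).\tag{8}$$
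Now $g$ increases with $\tau$, and $\tau\ge\tau(\kappa,\omega_*)-o_P(1)$. Part (a) follows by Cauchy–Schwarz on letting $\epsilon\to0$.

For (b), fix real $t,t'$ and define
$$w_i=1_{\{i\in T\}}\exp\big(\mathrm i\sqrt p\,[\,t(v_i-x_i)+t'x_i\,]\big),\qquad \Xi(t,t')=\frac1p\sum_iw_i .$$
Apply Lemma 4 to the real and imaginary parts of $f=Bw/\sqrt p$. We have $f^THv=-\mathrm i\,\partial_t\Xi$ and
$$\operatorname{tr}\partial f=\mathrm it\sum_iB_{ii}w_i+\mathrm i(t'-t)\operatorname{tr}\big[\psi(H)B\operatorname{diag}(w)\big]+O(1).$$
Put $\sigma^2=(\gamma/h)\,g_J(z+\epsilon,\tau)$. Lemma 1(b) and (7) yield
$$\partial_t\Xi=-t\sigma^2\Xi+O(\eta_\epsilon)+o_P(1).$$
The error is bounded for bounded $t$, so we may integrate from $0$ to $t'$. In terms of Fourier transforms, the result is
$$\widehat{\mu[v,T]}(t)=e^{-\sigma^2t^2/2}\,\widehat{\mu[x,T]}(t)+O_t(\eta_\epsilon)+o_P(1).\tag{9}$$

The measures in (9) have bounded second moments. Also, $\sigma^2\ge1-q(\kappa,\omega_*)$, up to $o_P(1)$ and an error vanishing with $\epsilon$. The class of measures $\nu*N_{1-q}$ is weakly closed and contains all convolutions with Gaussians of larger variance. Letting $\epsilon\to0$ proves (b).

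When $k=0$, we have $H=\gamma/h$. The same calculation applies with $B=h/\gamma$, $x=0$ and $\sigma^2=1$. ∎

### B. The Recovery Threshold

Theorem 1 leaves room for a feedback effect. A faint correlation with $v$ could help a rule capture extra energy, which would strengthen the correlation, and this could repeat over $k$ steps. We now rule this out.

**Theorem 2 (Selection cannot lower the threshold).** *If $\rho(\kappa)\le1$, then every selection rule has $\omega\to\kappa$, and every estimator has accuracy tending to zero.*

*Proof.* By Theorem 1 and Lemma 2(b), it suffices to prove $\omega\to\kappa$. By (3) and Lemma 2(c), we may assume $\rho(\kappa)<1$.

*Step 1: A uniform gap.* There is $c_0\in(0,\gamma/h)$ such that, for every sampling fraction $\kappa'\in(0,\kappa]$, the edge at load $\tau(\kappa',\kappa')$ is at most $z-2c_0$.

To see this, note that at each $\kappa'\in[0,\kappa]$ some $\lambda<z$ and some $s$ satisfy $\phi(s)<1$. For $\kappa'>0$ this follows from Lemma 2. For $\kappa'=0$ it follows because $\phi(0+)=1/z+h<1$ at $\lambda=z$. The condition is open in $\kappa'$, so compactness gives $c_0$.

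Divide the requests into a fixed number of consecutive blocks, each of at most $\delta p$ columns. The constant $\delta$ is chosen below. Suppose a block starts at fraction $\kappa_1$ with subset $I$, and ends at fraction $\kappa_2$ with subset $I'=I\cup T$. We assume $\|v_I\|^2\to\kappa_1$ and prove $\|v_{I'}\|^2\to\kappa_2$. The theorem then follows by induction. Unprimed quantities refer to the start of the block and primed quantities to its end.

*Step 2: Removing exceptional directions.* Let $\tau=\tau(\kappa_1,\kappa_1)$ and $H=z-M_\tau$. Let $Q$ project onto the eigenvectors of $H$ with eigenvalue below $c_0$. By Lemma 1, $Q$ has rank $o_P(p)$.

Apply Lemma 4 to $f=H^{-1}(1-Q)v$, with the inverse taken on the range of $1-Q$. By Lemmas 1 and 2(b), this gives $1-\|Qv\|^2\to1$.

Define $\tilde H=\max(H,c_0)$ by functional calculus, and let $\Lambda=\tilde H-H$. Then
$$\operatorname{rank}\Lambda=o_P(p),\qquad \|\Lambda v\|\to0,\qquad \frac1n\operatorname{tr}\Pi_J\tilde H^{-1}\to(1-\kappa_1)h=1-\frac{1-\alpha}\tau.\tag{10}$$
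For the first block, $H=\gamma/h$ and (10) is immediate.

*Step 3: A gap survives the block.* Let $L=\bar S_{:T}\bar S_{TT}^{-1/2}$, so that $\widehat\Sigma(I')=\widehat\Sigma(I)+LL^T$. Put $\tau'=\tau(\kappa_2,\kappa_2)\le\tau$ and $G=(\tilde H+\tau\Pi_T)^{-1}$. Then
$$H_*:=H'+\Lambda=G^{-1}-LL^T+(\tau-\tau')\Pi_{J'}.\tag{11}$$
We have $G_{TT}\preceq1/(c_0+\tau)$ and $G\preceq\tilde H^{-1}$. By (10), uniformly in $T$,
$$(1-\alpha)\|G_{TT}\|+\frac1n\operatorname{tr}G_{J'J'}\le1-\frac{(1-\alpha)c_0}{\tau(c_0+\tau)}+o_P(1)\le1-3c_1+o_P(1),\tag{12}$$
where $3c_1=c_0/[(1+\theta)(c_0+1+\theta)]$. In particular, $c_1$ does not depend on $\delta$.

Condition on $\mathcal G$ at the start of the block. Replace $\bar S$ by the matrix $\tilde S$ of Lemma 3, and fix any $T\subseteq J$ with $|T|\le\delta p$. Equation (1), applied to $\tilde S$, gives
$$L_{T:}=\tilde S_{TT}^{1/2},\qquad L_{J':}=\bar\Sigma_{J'T}\bar\Sigma_{TT}^{-1}\tilde S_{TT}^{1/2}+V,\qquad V=n^{-1/2}\bar\Sigma'^{1/2}W .$$
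Fix a small $\epsilon>0$. For small $\delta$, equations (2) and (3) make $\|\bar\Sigma_{J'T}\|$ and $\|\bar\Sigma_{TT}-1\|$ at most $\epsilon$.

The matrix $\bar\Sigma'$ is a bounded rank-one perturbation of the identity. Bernstein's inequality and a net therefore show that each of
$$\tilde S_{TT}-(1-\alpha)\bar\Sigma_{TT},\qquad G_{TJ'}V,\qquad V^TG_{J'J'}V-\tfrac1n\operatorname{tr}G_{J'J'}$$
has norm at most $\epsilon$, except with probability $Ce^{C\delta p-c\epsilon^2n}$. The constants do not depend on $\delta$. On this event, (12) gives
$$\|L^TGL\|\le1-3c_1+C\epsilon\le1-2c_1,$$
provided $\epsilon$ was chosen small enough.

There are at most $(e/\delta)^{\delta p}$ sets $T$. For sufficiently small $\delta$, the bound thus holds for all of them outside an exponentially unlikely event. We may also require $\|\tilde S\|\le C$ and $\tilde S_{TT}\succeq(1-\alpha)/2$ for all $T$. Near such matrices, $L$ depends uniformly continuously on $\tilde S$.

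Lemma 3 now gives $\|L^TGL\|\le1-c_1$ w.h.p. for the actual residual and all $T$. This includes the set that the rule chooses, however it adapts within the block. By (11),
$$c_2\preceq H_*\preceq C\quad\text{w.h.p.},\qquad c_2=c_0c_1 .$$

*Step 4: The energy is forced.* Let $\Delta=\tau(\kappa_2,\omega')-\tau'$. By (3) and the induction hypothesis, $|\Delta|\le c_2/4$ w.h.p. if $\delta$ is small.

At the end of the block, the matrix in Lemma 4 is $H_*-\Delta\Pi_{J'}-\Lambda$. Apply that lemma to $f=(H_*-\Delta\Pi_{J'})^{-1}v$. To meet its hypotheses, truncate $\Delta$ smoothly at $\pm c_2/2$, and set $f=0$ unless $H_*\succeq c_2$. Since $\|\Lambda v\|\to0$, we obtain
$$\frac1{nh}\operatorname{tr}(H_*-\Delta\Pi_{J'})^{-1}\to1 .$$

On the other hand, $H_*^{-1}$ and $\max(H',c_0)^{-1}$ are bounded and differ by a matrix of rank $o_P(p)$. Lemmas 1 and 2(b) therefore give $(nh)^{-1}\operatorname{tr}H_*^{-1}\to1$. The derivative of the displayed normalized trace with respect to $\Delta$ is bounded below by a positive constant. Hence $\Delta\to0$, which means $\omega'\to\kappa_2$. ∎

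## V. The Optimal Selection Rule

Computing a batch of columns of $S$ takes one pass over the data, so it is natural to fix the number of batches. Fix a schedule $0=\kappa_0<\kappa_1<\dots<\kappa_R=\kappa$. An *$R$-round rule* chooses nested sets $I_j$ of size $\lfloor\kappa_jp\rfloor$. It chooses $I_{j+1}$ using only the diagonal, its seed and the columns in $I_j$.

### A. Construction

We define numbers $\omega_j,q_j$ and symmetric measures $\nu_j$ of mass $1-\kappa_j$. Start from $\omega_0=q_0=0$ and $\nu_0=\delta_0$. Let $\nu_j^-$ be obtained from $\nu_j$ by symmetrically removing the mass $\kappa_{j+1}-\kappa_j$ farthest from the origin. Then set
$$\begin{aligned}\omega_{j+1}&=1-\int(y^2+1-q_j)\,\nu_j^-(dy),\\ q_{j+1}&=q(\kappa_{j+1},\omega_{j+1}),\\ \nu_{j+1}&=\nu_j^-*N_{q_{j+1}-q_j}.\end{aligned}\tag{13}$$
Write $\tau_j=\tau(\kappa_j,\omega_j)$ and $m_j=m(\kappa_j,\omega_j)$.

**Definition 2 (Eigenvector rule).** Let $u_j$ be the leading unit eigenvector of $\widehat\Sigma(I_j)+\tau_j\Pi_{J_j}$. If $q_j=0$, draw the next batch uniformly from $J_j$. Otherwise, take the indices in $J_j$ at which $u_j$ is largest in absolute value.

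### B. Optimality

**Theorem 3 (Exact optimal accuracy).** *The recursion (13) is well defined, with $\omega_j\ge\kappa_j$ and $q_{j+1}\ge q_j$.*

*(a) Under the eigenvector rule, $\langle u_R,v\rangle^2\to m_R$.*

*(b) Under every $R$-round rule with the same schedule, every estimator has accuracy at most $m_R+o_P(1)$.*

*Proof.* We prove (a) and the validity of the recursion together in Steps 1–4. Step 5 proves (b).

*Step 1: Following the recursion.* The induction hypothesis is that (13) is defined up to stage $j$ and that
$$\mu[v,J_j]\to\nu_j*N_{1-q_j}.\tag{14}$$
This holds at $j=0$. Fourth moments are bounded, so (14) implies that the captured energy tends to $\omega_j$. Steps 2–4 will show that if $q_j>0$, then for some $\eta>0$,
$$\lambda_1(M_{\tau_j})\to z,\qquad \lambda_2(M_{\tau_j})\le z-\eta\ \text{ w.h.p.}\tag{15}$$

Given (15), the vector $x$ in the proof of Theorem 1 equals $\langle u_j,v\rangle u_j+O(\epsilon)+o_P(1)$. Letting $\epsilon\to0$ in (8) and (9) yields
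$$\langle u_j,v\rangle^2\to m_j,\qquad \mu[v,T]-\mu[\sqrt{m_j}\,u_j,T]*N_{1-q_j}\to0$$
for every $T\subseteq J_j$ determined at stage $j$.

Taking $T=J_j$ and dividing Fourier transforms gives $\mu[\sqrt{m_j}\,u_j,J_j]\to\nu_j$. Taking $T=J_{j+1}$ then gives
$$\mu[v,J_{j+1}]\to\nu_j^-*N_{1-q_j}.\tag{16}$$
If $q_j=0$, all batches so far are uniform, and (16) is immediate.

Thus the energy at stage $j+1$ tends to $\omega_{j+1}$. Removing tails cannot raise the mean of $y^2$, so
$$\frac{1-\omega_{j+1}}{1-\kappa_{j+1}}\le\frac{1-\omega_j}{1-\kappa_j}\le1,$$
and $q_{j+1}$ is defined.

By Theorem 1(b), the limit in (16) has the form $\nu*N_{1-q_{j+1}}$. If $q_{j+1}<q_j$, we would have $\nu_j^-=\nu*N_{q_j-q_{j+1}}$. This is impossible because $\nu_j^-$ has bounded support. Hence $q_{j+1}\ge q_j$, which completes the induction.

This gives (a) when $q_R>0$. When $q_R=0$, we have $\omega_R=\kappa$ and $m_R=0$, and (a) follows from Theorem 1.

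*Step 2: Reducing (15) to a dimension bound.* Let $l$ be the first stage with $q_l>0$. Then $I_l$ is uniform and $\rho(\kappa_l)>1$. By Lemma 2, at every stage $j\ge l$ the edge lies strictly below $z$ and $m_j>0$.

Write $M=M_{\tau_j}$ and $H=z-M$. For a small $\eta>0$, let $Q$ be the spectral projection of $M$ onto $[z-\eta,\infty)$. It has rank $o_P(p)$. Lemma 4, with $f=Qv$ and with $f=H^{-1}(1-Q)\hat v$, gives
$$v^TQHv\to0,\qquad \hat v^T(1-Q)v\to0\tag{17}$$
for every estimator $\hat v$ available at stage $j$.

Moreover, $\|x\|\le\|\psi\|_\infty\|Qv\|+\epsilon/\eta+o_P(1)$. Equation (8), with a fixed small $\epsilon$, thus shows that $\|Qv\|$ is bounded away from zero. If $\operatorname{rank}Q\le1$ w.h.p., then (15) follows from (17).

*Step 3: The uniform stage $l$.* Fix $\lambda\in(e(\tau_l),z)$, and use the notation of Lemma 1. By (5),
$$\lambda-M=D-A\widehat\Sigma_0A^T .$$
W.h.p. the matrix $D-\widehat\Sigma_0$ is positive definite with bounded inverse. Its law is invariant under separate orthogonal transformations of $I$ and $J$. In the basis $v_I/\|v_I\|,\ v_J/\|v_J\|$ of $E$, its inverse therefore compresses to $\operatorname{diag}(g_I,g_J)+o_P(1)$.

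The matrices $\lambda-M$ and $D-\widehat\Sigma_0$ have the same compression to $E^\perp$. The Schur complement of $\lambda-M$ onto $E$ is consequently $D_E-A_E\Gamma A_E^T+o_P(1)$, where
$$\Gamma=\operatorname{diag}(s_I,s),\qquad s_I=\lambda-\frac1{g_I}=\frac{\lambda s}{\alpha\lambda+(1-\alpha)s}>s .$$
Since $A_E$ is lower triangular and $(A_E)_{22}^2=(1+\theta)/(1+\theta\omega)\ge1$,
$$A_E\Gamma A_E^T=s_I\Sigma_E-(s_I-s)\operatorname{diag}\big(0,(A_E)_{22}^2\big)\preceq\Gamma+\theta s_Ivv^T .$$
Also, $D_E-\Gamma=\operatorname{diag}(1/g_I,1/g_J)\succ0$. Hence $\lambda-M+\theta s_Ivv^T\succ0$ w.h.p.

It follows that the compression $M^\perp$ of $M$ to $v^\perp$ has norm at most $\lambda$. Interlacing gives $\lambda_2(M)\le\lambda$, which proves (15) at stage $l$.

We also need an exponential bound at this stage. Given $v$, the numbers $\|M\|^{1/2}$ and $\|M^\perp\|^{1/2}$ are the norms of $[AF,\sqrt{\tau_l}\,\Pi_J]$ and of its projection onto $v^\perp$. Both are $O(n^{-1/2})$-Lipschitz in $(Y,W)$. Their conditional medians depend on $v$ only through $\omega$, continuously and uniformly in $p$. The energy $\omega$ itself concentrates exponentially at $\kappa_l$.

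Their ratio is therefore bounded away from one outside an exponentially unlikely event. Since
$$\|M\|^{1/2}\le\|M^\perp\|^{1/2}+|\langle u_l,v\rangle|\,\|M\|^{1/2},$$
there is $c_3>0$ such that, for large $n$,
$$\mathbb P\big(|\langle u_l,v\rangle|<c_3\big)\le e^{-c_3n}.\tag{18}$$

*Step 4: Later stages.* The eigenvector rule ignores the diagonal. We may thus consider the posterior of $v$ given only its seed and columns.

The full likelihood ratio against white data is proportional to $\exp(\frac{nh}2v^TSv)$. Averaging over the white Wishart residual shows that the posterior density is proportional to
$$(1+\theta\omega)^{-(n-|I_j|)/2}\exp\big(\tfrac{nh}2v^T\widehat\Sigma v\big)\ \propto\ \exp\big(-\tfrac{nh}2v^THv+n\Psi(\omega)+o(n)\big).$$
Here $\Psi(\omega)=\frac{h\tau_j}2\omega-\frac{1-\kappa_j\gamma}2\log(1+\theta\omega)+\text{const}$. This function is convex and stationary at $\omega_j$. We choose the constant so that $\Psi\ge0=\Psi(\omega_j)$.

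By (14) and (17), there is w.h.p. a set $\mathcal V$ of posterior mass at least $1/2$ on which $\Psi(\omega)$, $v^TQHv$ and $u_l^T(1-Q)v$ are all $o(1)$.

Suppose $\operatorname{rank}Q\ge2$, and choose a unit vector $w\perp u_l$ in the range of $Q$. For $v\in\mathcal V$ and a unit vector $w'$ in that range with $\|w'-w\|\le\eta$, put
$$v'=(1-Q)v+\|Qv\|\,w' .$$
Then $|\langle u_l,v'\rangle|\le\eta+o(1)$ and $v'^THv'\le v^THv+\eta+o(1)$. The posterior density at $v'$ is thus at least $e^{-\eta n/2-o(n)}$ times that at $v$.

Under the uniform measure, the direction of $Qv$ is uniform given $(1-Q)v$. The admissible $w'$ make up a fraction at least $(\eta/3)^{\operatorname{rank}Q}=e^{-o(n)}$ of these directions. Integrating over $(1-Q)v$ shows that $\{|\langle u_l,v\rangle|\le2\eta\}$ has posterior mass at least $e^{-\eta n}$.

Take $\eta<c_3/2$. By (18) and Markov's inequality, this mass is at most $e^{-c_3n/2}$ w.h.p. Hence $\operatorname{rank}Q\le1$ w.h.p., and (15) holds.

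*Step 5: Comparison with other rules.* We use an ordering argument of the kind applied to diffusions with selection in [24]. For symmetric measures of equal mass, write $\nu\trianglelefteq\nu'$ if
$$\nu([-y,y])\ge\nu'([-y,y])\quad\text{for all }y\ge0 .$$
This relation orders second moments. Gaussian convolution preserves it, because $N_t([-y,y]-a)$ is nonincreasing in $|a|$.

Consider a competing rule with unselected sets $J'_j$. Pass to a subsequence along which the measures $\mu[v,J_j']$ converge jointly in law to $\mu_j'$. We claim that, almost surely,
$$\mu'_j=\nu_j'*N_{1-q_j}\quad\text{with}\quad\nu_j\trianglelefteq\nu_j'.\tag{19}$$
This holds at $j=0$. If it holds at $j$, comparing second moments shows that the competing energy is at most $\omega_j+o_P(1)$.

Apply Theorem 1(b) at stage $j$, both to the next batch and to $J'_{j+1}$. By uniqueness of Fourier transforms, $\mu'_{j+1}=\nu''*N_{1-q_j}$, where $0\le\nu''\le\nu_j'$ and $\nu''$ has mass $1-\kappa_{j+1}$. Consequently,
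$$\nu_j^-([-y,y])=\min\{\nu_j([-y,y]),\,1-\kappa_{j+1}\}\ge\nu''([-y,y]).$$
Convolving with $N_{q_{j+1}-q_j}$ proves (19) at $j+1$.

The final energy is therefore at most $\omega_R+o_P(1)$. Theorem 1(a) gives (b). ∎

**Corollary 1 (When selection helps).** *Suppose $\rho(\kappa)>1$. The optimal accuracy from a uniform subset is $m(\kappa,\kappa)>0$. For any $\kappa_1<\kappa$ with $\rho(\kappa_1)>1$, two rounds attain the strictly larger accuracy $m(\kappa,\omega_2)$, where*
$$\omega_2=\kappa+(1-\kappa_1)\,q(\kappa_1,\kappa_1)\sqrt{2/\pi}\;y\,e^{-y^2/2},\qquad N_1([-y,y])=\frac{1-\kappa}{1-\kappa_1}.$$

*Proof.* Apply Theorem 3 with $R=1$ and $R=2$. In the second case $\nu_1=(1-\kappa_1)N_{q_1}$, and the integral in (13) is a truncated Gaussian moment. Strictness follows from Lemma 2. ∎

### C. Discussion

Whenever $\rho(\kappa)>1$, continuity provides a suitable $\kappa_1$. Thus selection improves on uniform sampling exactly in the regime where uniform sampling already permits recovery.

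In this regime, the load cannot be dropped from the final estimator. By (17), any estimator based on the columns of the eigenvector rule has accuracy $m_R\langle\hat v,u_R\rangle^2+o_P(1)$. An eigenvector of $\widehat\Sigma$ could therefore be optimal only if $u_R$ were an approximate eigenvector of $\Pi_J$. But Step 1 gives
$$m_R\|\Pi_Ju_R\|^2\to\int y^2\,d\nu_R>0,\qquad m_R\|\Pi_Iu_R\|^2\to\omega_R-\frac{\kappa\gamma}hg_I(z,\tau_R)>0 .$$
The first limit is positive because $\nu_R$ has a density. The second is positive because $g_I<h/\gamma$ and $\omega_R\ge\kappa$.

## VI. Example: Two Rounds of Selection

Suppose there are four samples per dimension and one tenth of the columns can be computed, so that $\gamma=0.25$ and $\kappa=0.1$. Table I compares the optimal accuracy from a uniform subset with that from two equal rounds. It also gives the accuracy $(1-\gamma/\theta^2)/(1+\gamma/\theta)$ of full PCA [10]. The entries are evaluations of the limiting formulas, not simulations.

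*Table I. Limiting accuracy for $\gamma=0.25$ and $\kappa=0.1$.*

| $\theta$ | Uniform subset | Two rounds | All columns |
|---|---|---|---|
| 1 | 0.200 | 0.230 | 0.600 |
| 1.5 | 0.452 | 0.550 | 0.762 |
| 2 | 0.598 | 0.705 | 0.833 |
| 3 | 0.757 | 0.841 | 0.897 |

At $\theta=3$, the two-round rule captures 24% of the energy of $v$ with 10% of the coordinates. This closes about three fifths of the gap to full PCA, with no increase in the number of columns.

## VII. Summary

We determined what data-driven subset selection can do for a principal component estimated from the columns of a sample covariance. Recovery is possible if and only if $\rho(\kappa)>1$, whether the subset is uniform or may be chosen sequentially. For every fixed schedule of rounds, the best accuracy is given by the recursion (13), and it is attained by the loaded Nyström estimator with the eigenvector rule.

The results concern Gaussian data with one uniformly distributed component of known strength. Theorems 1 and 2 allow a new decision after every column, while Theorem 3 fixes the number of rounds as $p$ grows. We have not proved that a growing number of rounds cannot exceed the supremum of $m_R$ over fixed schedules.
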